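\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}

\title{A Short Proof of the Linear Convergence of Cyclic SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Ryu proved that C-SAGA, the variant of SAGA that visits the components of a finite sum in a fixed cyclic order, contracts a certain Lyapunov function over every epoch. We give a one-page proof of their theorem. It rests on a single estimate involving the length of the path traced by the iterates during an epoch. For the same Lyapunov function, the proof gives a wider range of stepsizes and a better contraction factor, and it does not require the individual components to be convex.

\medskip\noindent
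\textbf{Keywords} SAGA $\cdot$ Cyclic order $\cdot$ Incremental gradient methods $\cdot$ Path length $\cdot$ Linear convergence
\end{abstract}

\section{Introduction}

We are interested in the finite-sum problem
\begin{equation}
\underset{x\in\reals^d}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\tag{P}\label{eq:P}
\end{equation}
in which the components $f_i:\reals^d\to\reals$ are smooth and their average $f$ is strongly convex, with minimizer $x^\star$. SAGA \cite{saga} solves \eqref{eq:P} at a linear rate while evaluating one randomly chosen component gradient per iteration. Its usual analysis exploits the fact that the search direction is an unbiased estimate of $\nabla f$. This tool is lost when the components are visited cyclically, as they often are in practice.

Park and Ryu \cite{parkryu} showed that the cyclic method converges linearly all the same. The purpose of this paper is to prove their theorem by a much simpler argument, whose tools are the triangle and Cauchy--Schwarz inequalities.

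\paragraph{Main method.}
For an integer $k$, let $[k]\in\{1,\dots,n\}$ be the index congruent to $k+1$ modulo $n$. Given a stepsize $\gamma>0$ and arbitrary points $x^{-n},\dots,x^0\in\reals^d$, the method C-SAGA of \cite{parkryu} computes
\begin{equation}
x^{k+1}=x^k-\gamma\left(\nabla f_{[k]}(x^k)-\nabla f_{[k]}(x^{k-n})
+\frac1n\sum_{i=1}^n\nabla f_{[k-i]}(x^{k-i})\right)
\label{eq:csaga}
\end{equation}
for $k=0,1,\dots$. An epoch is any run of $n$ consecutive iterations.

\paragraph{Prior work.}
The proof of Park and Ryu \cite{parkryu} treats an epoch as one inexact gradient step, and we take both this viewpoint and the Lyapunov function from them. They control the error through six lemmas, which set up a recursion for squared distances, unroll it twice, and bound its coefficients by diagonalizing a $2\times2$ matrix. Earlier, Ying et al.\ \cite{ying} had proved linear convergence of SAGA under random reshuffling.

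Linear rates are known for several other cyclic methods. These include IAG \cite{blatt,iag,vanli}, cyclic versions of Finito \cite{diag,huang}, and cyclic SVRG \cite{malinovsky}.

The closest recent work is that of Zhu et al.\ \cite{zhu}, who give a short common analysis of SAG, SAGA, and IAG. Their recursion for SAGA needs only a bound on the delays, so it also applies to \eqref{eq:csaga} after the first epoch. It then gives the factor $1-1/(64n\kappa)$ per iteration, where $\kappa$ is the condition number. The quantity they contract is the objective gap plus a weighted sum of squared past steps, and the initial iterations are handled by a separate lemma. Their result has a better dependence on $\kappa$ than that of \cite{parkryu}, but it does not give the one-epoch contraction of the Lyapunov function of \cite{parkryu}.

Two further ideas that we use are familiar. The error in a stale gradient is bounded by a sum of consecutive step lengths in \cite{iag,zhu}. Bounding the movement within an epoch in terms of a small multiple of itself is a standard device for shuffled gradient methods; see Mishchenko et al.\ \cite{mishchenko}. Our contribution is the observation that, when this is done for the path length, one estimate replaces all six lemmas of \cite{parkryu}.

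\section{Convergence analysis}

The following statement contains \cite[Theorem 1]{parkryu}.

\begin{theorem}\label{thm:main}
Let $f$ be $\mu$-strongly convex, let every $\nabla f_i$ be $L$-Lipschitz, and put $\kappa=L/\mu$ and
\[
V^k=\|x^k-x^\star\|^2+\frac1n\sum_{j=1}^n\|x^k-x^{k-j}\|^2 .
\]
If $0<\gamma\le\frac{\mu}{27nL^2}$, then
\begin{equation}
V^{k+n}\le(1-n\gamma\mu)\,V^k\qquad\text{for all }k\ge0.
\label{eq:main}
\end{equation}
Consequently, $V^k$ tends to zero linearly whenever $0<\gamma\le\frac{\mu}{65\sqrt{n(n+1)}L^2}$, and the choice $\gamma=\frac{\mu}{130\sqrt{n(n+1)}L^2}$ gives
\[
V^{k+n}\le\left(1-\frac1{184\kappa^2}\right)V^k .
\]
\end{theorem}

Park and Ryu assume that each $f_i$ is $\mu$-strongly convex, which implies our hypothesis on $f$, and they have $368$ in place of $184$. The largest stepsize in Theorem~\ref{thm:main} gives the factor $1-1/(27\kappa^2)$.

As in \cite{parkryu}, the contraction is over an epoch, and the full sequence converges R-linearly. A single iteration can increase $V^k$, however small $\gamma$ is. For example, let $n=2$, $f_1(x)=f_2(x)=x^2/2$, and $(x^{-2},x^{-1},x^0)=(0,1,0)$. Then $x^1=-\gamma/2$ and $V^1\ge\frac12(1+\gamma/2)^2>\frac12=V^0$.

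Smoothness gives $f(x^k)-f(x^\star)\le\frac L2V^k$, so we also recover the bound on objective values in \cite[Corollary 1]{parkryu}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for every integer $m\ge0$,
\[
f(x^{mn})-f(x^\star)\le\frac L2(1-n\gamma\mu)^mV^0 .
\]
\end{corollary}

\subsection{Main proof}\label{s:proof}

The starting points are arbitrary, and shifting the iteration counter only relabels the components. It is therefore enough to prove \eqref{eq:main} for $k=0$. Write $h=n\gamma L$ and $q=n\gamma\mu$, so that $q\le h$, and let
\[
r=\|x^0-x^\star\|,\qquad
s=\Bigg(\frac1n\sum_{j=1}^n\|x^0-x^{-j}\|^2\Bigg)^{1/2},\qquad
\ell=\sum_{j=0}^{n-1}\|x^{j+1}-x^j\| .
\]
Thus $V^0=r^2+s^2$, and any two of $x^0,\dots,x^n$ are at distance at most the path length $\ell$.

Since $\nabla f(x^\star)=0$, we have $\|\nabla f(x^0)\|\le Lr$ and $\langle\nabla f(x^0),x^0-x^\star\rangle\ge\mu r^2$. Expanding the square gives the usual bound for an exact gradient step,
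\begin{equation}
\|x^0-n\gamma\nabla f(x^0)-x^\star\|\le\sqrt{1-2q+h^2}\;r .
\label{eq:gd}
\end{equation}
The lemma compares the endpoint and the length of an epoch with those of this step.

\begin{lemma}\label{lem:path}
For every $\gamma>0$,
\begin{align}
\|x^n-x^0+n\gamma\nabla f(x^0)\|&\le2h(s+\ell),\label{eq:end}\\
\ell-n\gamma\|\nabla f(x^0)\|&\le2h(s+\ell).\label{eq:len}
\end{align}
\end{lemma}

\begin{proof}
Let $e_j=\nabla f_{[j]}(x^j)-\nabla f_{[j]}(x^0)$ for $-n\le j<n$. We have $[j-n]=[j]$, and $[j-1],\dots,[j-n]$ run through all the components. So for $0\le j<n$, the update \eqref{eq:csaga} reads
\[
\delta_j:=x^{j+1}-x^j+\gamma\nabla f(x^0)
=-\gamma\Bigg(e_j-e_{j-n}+\frac1n\sum_{i=1}^ne_{j-i}\Bigg).
\]
Across these $n$ identities, each of $e_{-n},\dots,e_{n-1}$ appears once outside the averages, and at most $n$ times with weight $1/n$ inside them. Hence
\[
\sum_{j=0}^{n-1}\|\delta_j\|
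\le2\gamma\sum_{j=-n}^{n-1}\|e_j\|
\le2\gamma L\sum_{j=-n}^{n-1}\|x^j-x^0\|
\le2\gamma L(ns+n\ell)=2h(s+\ell),
\]
where Cauchy--Schwarz bounds the terms with $j<0$. By the triangle inequality, the left sides of \eqref{eq:end} and \eqref{eq:len} are both at most $\sum_{j=0}^{n-1}\|\delta_j\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The stepsize condition says that $27h^2\le q$. In particular, $h\le1/27$ and $\rho:=\sqrt{1-2q+5h^2}\le1$. By \eqref{eq:len} and Cauchy--Schwarz,
\begin{equation}
\ell\le\frac{h(r+2s)}{1-2h}\le\frac{\sqrt5\,h}{1-2h}\sqrt{r^2+s^2}\le3h\sqrt{V^0}.
\label{eq:ell}
\end{equation}
By \eqref{eq:gd} and \eqref{eq:end},
\[
\|x^n-x^\star\|\le\sqrt{1-2q+h^2}\;r+2hs+2h\ell\le(\rho+6h^2)\sqrt{V^0},
\]
where we applied Cauchy--Schwarz to the first two terms and \eqref{eq:ell} to the third. Therefore
\begin{align*}
V^n\le\|x^n-x^\star\|^2+\ell^2
&\le\left(\rho^2+12\rho h^2+36h^4+9h^2\right)V^0\\
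&\le(1-2q+27h^2)\,V^0\le(1-q)\,V^0,
\end{align*}
using $\rho\le1$ and $36h^2\le1$. This proves \eqref{eq:main}, and iterating it gives
\[
V^k\le(1-q)^{\lfloor k/n\rfloor}\max_{0\le j<n}V^j .
\]
The last two assertions follow from $n\le\sqrt{n(n+1)}\le\sqrt2\,n$ and $130\sqrt2<184$.
\end{proof}

\subsection{Larger stepsizes}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that Lemma~\ref{lem:path} also gives the better dependence on $\kappa$ implicit in Zhu et al.\ \cite{zhu} if, as they do, we measure progress by the objective gap. The initial iterations need no separate treatment.

\begin{theorem}\label{thm:large}
Let $f$ and the $f_i$ be as in Theorem~\ref{thm:main}, and put
\[
W^k=f(x^k)-f(x^\star)+8\gamma L^2\sum_{j=1}^n\|x^k-x^{k-j}\|^2 .
\]
If $0<\gamma\le\frac1{21nL}$, then $W^{k+n}\le(1-n\gamma\mu/2)\,W^k$ for all $k\ge0$. For the largest such stepsize, the factor is $1-1/(42\kappa)$.
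\end{theorem}

\begin{proof}
Take $k=0$, keep the notation of Section~\ref{s:proof}, and let $g=\|\nabla f(x^0)\|/L$. Now $h\le1/21$. Solving \eqref{eq:len} as in \eqref{eq:ell} gives $\ell\le3h\sqrt{g^2+s^2}$, so $12\ell^2\le(g^2+s^2)/4$. By smoothness of $f$, the bound $L\le1/(n\gamma)$, and \eqref{eq:end},
\begin{align*}
f(x^n)-f(x^0)
&\le\langle\nabla f(x^0),x^n-x^0\rangle+\frac{\|x^n-x^0\|^2}{2n\gamma}\\
&=\frac{\|x^n-x^0+n\gamma\nabla f(x^0)\|^2}{2n\gamma}-\frac{n\gamma}2\|\nabla f(x^0)\|^2
\le hL\left(4s^2+4\ell^2-\frac{g^2}2\right).
\end{align*}
The last term of $W^n$ is at most $8hL\ell^2$. Adding it and using the bound on $12\ell^2$, we get
\[
W^n\le f(x^0)-f(x^\star)-\frac{n\gamma}4\|\nabla f(x^0)\|^2+\frac{17}4hLs^2 .
\]
Strong convexity gives $\|\nabla f(x^0)\|^2\ge2\mu\,(f(x^0)-f(x^\star))$. Since $W^0=f(x^0)-f(x^\star)+8hLs^2$ and $17/4\le8(1-q/2)$, we conclude that $W^n\le(1-q/2)\,W^0$.
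\end{proof}

\section{Conclusion}

We have derived the theorem of Park and Ryu, with better constants, from one estimate. Two choices account for the simplification. Summing norms before squaring them avoids losing a factor at every iteration, so there is no recursion to unroll. The path length bounds both the movement within the epoch and the memory term of the next Lyapunov value, so these need no separate estimates. The proof of Theorem~\ref{thm:main} never uses function values, and it applies unchanged when the $\nabla f_i$ are replaced by $L$-Lipschitz maps whose average is $\mu$-strongly monotone and vanishes at $x^\star$. We have not optimized the constants, and it would be interesting to know the largest stepsize for which C-SAGA always converges.

\end{document}
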